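# Privately Solving Linear Programs as the Constraints Arrive

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsu, Roth, Roughgarden and Ullman showed how to release one private solution of a linear program whose constraints belong to individuals, at the price of violating a few constraints. We strengthen their guarantee so that it holds continually: constraints arrive over time, and a solution is released at every step. With $d$ variables, width $\rho$ and slack $\alpha$, our polynomial time solver never violates the constraints of more than $\tilde O(d^{3/2}\sqrt{\log(\rho/\alpha)}/\epsilon)$ people. It also handles arbitrary convex constraints, and it protects each person's entire history. We prove that this bound is optimal even among inefficient solvers: up to a constant factor under concentrated differential privacy, and up to logarithmic factors under $(\epsilon,\delta)$-differential privacy.

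## 1 Introduction

In many linear programs, each constraint describes one person: a customer who must be covered, or an example that must be classified correctly. Hsu, Roth, Roughgarden and Ullman [HRRU14] called such programs *constraint private*. Their main theorem takes a public convex set $\mathcal K$ and a feasible system $Ax\le b$, and privately finds a point of $\mathcal K$ that satisfies all but $s$ constraints to within $\alpha$. It needs a private optimization oracle for $\mathcal K$, and $s$ is polynomial in $\rho/\alpha$, where $\rho$ is the width. The best efficient bound in the literature for general programs with slack is now $s=\tilde O(d^{3/2}\sqrt{\log(\rho/\alpha)}/\epsilon)$ [CZ26, ENNV26b].

These solvers read the whole program and answer once. If people keep arriving, the answer soon becomes stale. Rerunning a solver after every $s$ arrivals gives a bound that grows like $m^{1/3}$, where $m$ is the number of people. We determine the true cost of keeping the solution up to date.

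### 1.1 Our Results and Techniques

Write $L=\ln(4d^2\rho/\alpha)$, and let $H$ be the number of time steps.

1. **A continual solver (Section 3).** We give a polynomial time $\zeta$-zCDP solver. With probability $1-\beta$, each of its $H$ outputs violates the constraints of at most
$$
s=O\Big(d\sqrt{L/\zeta}\,\big(\sqrt d+\log(dLH/\beta)\big)\Big)
$$
people by more than $\alpha$. For $(\epsilon,\delta)$-privacy, replace $1/\sqrt\zeta$ by $\sqrt{\log(1/\delta)}/\epsilon$. The solver needs only separation oracles. A person may hold any convex constraint and may change it over time.

2. **Optimality under concentrated privacy (Section 4.2).** Every $\zeta$-zCDP continual solver has $s=\Omega(d^{3/2}\sqrt{L/\zeta})$, even if each person holds a single linear constraint.

3. **Optimality under approximate privacy (Section 4.3).** Every $(\epsilon,\delta)$-private continual solver has $s=\Omega(d^{3/2}\sqrt L/(\epsilon\log^3d))$. With a single linear constraint per person, $s=\Omega(d^{3/2}/(\epsilon\log^2d))$ is necessary already for $L=O(\log^2d)$.

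| | $\zeta$-zCDP | $(\epsilon,\delta)$-privacy |
|---|---|---|
| One release, exponential mechanism | $O(dL/\sqrt\zeta)$ | $O(dL/\epsilon)$ |
| Continual, polynomial time | $O(d^{3/2}\sqrt{L/\zeta})$ | $O(d^{3/2}\sqrt{L\log(1/\delta)}/\epsilon)$ |
| Continual, any solver | $\Omega(d^{3/2}\sqrt{L/\zeta})$ | $\Omega(d^{3/2}\sqrt L/(\epsilon\log^3d))$ |

*Table 1: People violated, for constant $\beta$ and $\log(LH)=O(\sqrt d)$. Theorems 9 and 10 give the parameter ranges of the lower bounds.*

For polylogarithmic $L$, continual release therefore costs a factor $\tilde\Theta(\sqrt d)$ more than a single release.

The solver is an ellipsoid method. Each step moves the center along the noisy mean of the violated constraints and squeezes the ellipsoid by their noisy second moment. Only $O(d^2L)$ steps ever occur, however long the stream is.

For the lower bounds, we fix some variables one at a time to random values. This forces the solver to move in $\Omega(d)$ independent directions while respecting the earlier constraints. Together these moves reveal $\Omega(d^2)$ numbers about those constraints.

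With $H=1$ our problem is that of [HRRU14]. In that case we remove logarithmic factors from the bounds of [CZ26, ENNV26b] and extend them to general convex constraints, but we do not lower their exponent. When $d$ is very large compared with $\rho/\alpha$, the set cover bound of [HRRU14] remains smaller than ours for a single release.

### 1.2 Related Work

Kaplan et al. [KMMST25] and Ene et al. [ENNV25] obtained logarithmic dependence on the accuracy by running rescaled perceptrons on noisy averages of violated constraints. The closest works to ours are those of Chu and Zhang [CZ26], for linear constraints over a symmetric cone, and Ene et al. [ENNV26b]. Both reach $d^{3/2}$ with a rank-two rescaling in which two terms cancel on feasible points. Our step relies on a similar cancellation. As in [CZ26], we control the noise on average over the feasible region. The lower bound in [CZ26] is linear in $d$. Ene et al. also solve degenerate integer LPs exactly with $\tilde O(d^2/\epsilon)$ violations, a problem we do not treat. Positive LPs are studied in [ENNV26a].

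Rescaling by a second moment matrix comes from non-private work [HR17, DVZ20]. Pairing a mistake-bounded algorithm with the sparse vector technique is the approach of Hardt and Rothblum [HR10].

Continual observation was introduced in [DNPR10, CSS11]. Jain et al. [JRSS23] separated it from the batch model by using later arrivals to interrogate earlier ones. We follow that plan, with the added difficulty that all the constraints must remain jointly feasible.

Theorem 7, a tool in our last proof, is a fingerprinting argument [BUV14] in the style of the score attack [CWZ23]. It is closely related to the $d^{3/2}$ lower bounds for covariance estimation in [KMS22, Nar23, PH24]. We need a version that tolerates polynomial approximation factors, so we include a proof. Gaucher et al. [GLSUZ26] also use the idea that an estimator can leak a covariance it was not asked to estimate.

## 2 Differential Privacy Preliminaries

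Two inputs are *neighbors* if one is obtained from the other by deleting one person.

**Definition 1** ([DMNS06, BS16]). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and events $S$. It is *$\zeta$-zCDP* if, for all neighbors and all $\lambda>1$, the Rényi divergence of order $\lambda$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\zeta\lambda$.

**Lemma 2** ([BS16]).

- (a) Adding $N(0,\nu^2I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP.
- (b) An $(\epsilon,0)$-private mechanism is $\epsilon^2/2$-zCDP.
- (c) The zCDP parameters add under adaptive composition.
- (d) A $\zeta$-zCDP mechanism is $(\zeta+2\sqrt{\zeta\ln(1/\delta)},\delta)$-private for every $\delta\in(0,1)$.
- (e) On inputs that differ in $n$ people, the outputs of a $\zeta$-zCDP mechanism have KL divergence at most $\zeta n^2$.

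By (d), taking $\zeta=\epsilon^2/(16\ln(1/\delta))$ gives $(\epsilon,\delta)$-privacy for $\epsilon\le1$ and $\delta\le1/2$.

The *AboveThreshold* mechanism adds Laplace noise of scale $2/\epsilon_0$ to a threshold. It then receives adaptively chosen counts of sensitivity one and adds Laplace noise of scale $4/\epsilon_0$ to each. It answers "below" until a noisy count reaches the noisy threshold, at which point it answers "above" and halts. It is $(\epsilon_0,0)$-private [DR14, Theorem 3.23].

We measure running time in real arithmetic with exact noise samples, as in [KMMST25, CZ26]. Unmarked norms are Euclidean or operator norms, and $\sigma_r$ denotes the $r$th largest singular value.

## 3 Continually Constraint Private LPs

**Definition 3.** Fix a public convex body $\mathcal K\subset\mathbb R^d$. At each time $t\le H$, person $i$ holds a closed convex set $C_{i,t}$, which may be all of $\mathbb R^d$. A *continual solver* sees the sets at time $t$ and then releases $x_t\in\mathcal K$. It is private if the sequence $(x_1,\dots,x_H)$ satisfies Definition 1, where deleting a person deletes all of her sets.

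A person may choose her set as a function of the earlier outputs. We access $\mathcal K$ and each $C_{i,t}$ through its own separation oracle. Given a point $x$ outside the set, the oracle returns $g\ne0$ with $g\cdot(z-x)\ge0$ for all $z$ in the set.

The solver is given an ellipsoid $E\supseteq\mathcal K$ and a number $L\ge1$. Privacy will hold on all inputs. For accuracy we assume:

> **(F)** There is a set $P\subseteq\mathcal K$, fixed in advance, that is contained in every $C_{i,t}$ and has $\operatorname{vol}(P)\ge e^{-dL}\operatorname{vol}(E)$.

Section 3.3 derives (F) for feasible LPs with slack.

### 3.1 Solving LPs with Noisy Ellipsoid Steps

The state is an ellipsoid $\{x+Bw:\|w\|\le1\}$. Initially it is $E$ dilated by a factor of two about its center. For $\beta\in(0,1/2)$, set
$$
\eta=\frac1{300d},\qquad \kappa=68\eta^2,\qquad T=\lceil3600d^2L\rceil,\qquad \nu^{-2}=16\Big(d+\ln\frac{16T}{\beta}\Big).
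$$

> **Algorithm 1: $\mathrm{Step}(v,M)$**
>
> 1. Draw $\xi\in\mathbb R^d$ and $\Xi\in\mathbb R^{d\times d}$ with independent $N(0,\nu^2)$ entries.
> 2. Let $\hat v=v+\xi$ and $\hat M=M+\Xi$.
> 3. Update $x\leftarrow x+\eta B\hat v$, and then $B\leftarrow(1-\kappa)^{-1}B(I+\eta\hat M)^{-1}$.

The inverse exists almost surely. Call a step *valid* if $v$ and $M$ are the averages of $u$ and $uu^\top$ over a nonempty list of unit vectors, each satisfying $u\cdot B^{-1}(z-x)\ge0$ for all $z\in P$.

**Theorem 4.** *Assume (F). Consider any procedure that chooses each step before seeing that step's noise. The probability that it performs $T$ steps, all of them valid, is at most $\beta/2$.*

*Proof.* Stop the procedure just before its first invalid step, and draw the noise for all $T$ steps in advance. Let $\mathcal G$ be the event that $\|\xi_j\|\le1$ and $\|\Xi_j\|\le1$ for all $j$, and that $\sum_j\operatorname{tr}\Xi_j\ge-T/4$.

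Each of the $2T$ norms exceeds $\nu(2\sqrt d+a)$ with probability at most $e^{-a^2/2}$. Taking $a^2=2\ln(16T/\beta)$ makes this threshold less than one. The sum of the traces is $N(0,Td\nu^2)$, so it falls below $-T/4$ with probability at most $e^{-T/(32d\nu^2)}\le\beta/16$. Hence $\Pr[\mathcal G]\ge1-3\beta/16$.

*Feasible points rarely leave the ellipsoid.* Fix $z\in P$ and let $w=B^{-1}(z-x)$. A step replaces $w$ by
$$
(1-\kappa)(I+\eta\hat M)(w-\eta\hat v)=(1-\kappa)(w+\eta q),\qquad q=\hat Mw-\hat v-\eta\hat M\hat v .
$$
Suppose $\|w\|\le1$. Every $u$ in the list has $0\le u\cdot w\le1$, so $(u\cdot w)^2\le u\cdot w$. Averaging gives
$$
w^\top Mw\le v\cdot w .
$$
On $\mathcal G$ we have $\|\hat v\|,\|\hat M\|\le2$ and $\|q\|\le5$. Therefore
$$
\|w+\eta q\|^2\le\|w\|^2+Z+33\eta^2,\qquad Z=2\eta\,(w^\top\Xi w-w\cdot\xi).\tag{1}
$$
More crudely, $\|w+\eta q\|^2\le\|w\|^2+10\eta+25\eta^2\le\|w\|^2+1/4$.

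Let $\phi_j$ be $\|w\|^2$ after $j$ steps, so $\phi_0\le1/4$. Let $Z_j$ be the value of $Z$ in the following step, and set $Z_j=0$ if $\phi_j>1$ or there is no such step. Given the past, $Z_j$ is a centered Gaussian of variance at most $8\eta^2\nu^2$.

Suppose $\mathcal G$ holds and $z$ leaves the ellipsoid. Let $j_1$ be the first index with $\phi_{j_1}>1$, and let $j_0$ be the last earlier index with $\phi_{j_0}\le1/2$. Then $\phi_{j_0+1}\le3/4$. For $j_0<j<j_1$ we have $\phi_{j+1}>1/2$, so the factor $(1-\kappa)^2$ subtracts at least $\kappa/2=34\eta^2$ from the left side of (1). Thus $\phi_{j+1}\le\phi_j+Z_j-\eta^2$, and
$$
\sum_{j_0<j<j_1}(Z_j-\eta^2)>\frac14 .
$$
From any fixed starting index, $\exp\big(\sum_j(Z_j-\eta^2)/(4\nu^2)\big)$ is a supermartingale. Apply Ville's maximal inequality and a union bound over the starting index. The probability that $\mathcal G$ holds and $z$ ever leaves is at most $Te^{-1/(16\nu^2)}\le\beta/16$.

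Now average over $z\in P$. By Markov's inequality, the probability that $\mathcal G$ holds and half the volume of $P$ leaves is at most $\beta/8$.

*The ellipsoid shrinks.* On $\mathcal G$, the eigenvalues of $\eta\hat M$ have modulus at most $2\eta$. For complex $|\lambda|\le1/2$ we have $\ln|1+\lambda|\ge\operatorname{Re}\lambda-|\lambda|^2$. Since $\operatorname{tr}M=1$, one step changes $\ln|\det B|$ by at most
$$
2d\kappa-\eta(1+\operatorname{tr}\Xi)+4d\eta^2\le-\eta/2-\eta\operatorname{tr}\Xi .
$$
Over $T$ steps the total change is at most $-\eta T/4\le-3dL$. The final volume is then at most $2^de^{-3dL}\operatorname{vol}(E)<\operatorname{vol}(P)/2$.

So $T$ valid steps can occur only if $\mathcal G$ fails or half of $P$ leaves. This has probability at most $3\beta/16+\beta/8<\beta/2$. ∎

### 3.2 Achieving Constraint Privacy

A step is cheap in privacy when it averages over many people. We therefore use private constraints only when many are violated. For $\zeta\in(0,1]$, set
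$$
\epsilon_0=\sqrt{\zeta/T},\qquad N=\Big\lceil\frac1\nu\sqrt{8T/\zeta}\Big\rceil,\qquad \Gamma=\frac6{\epsilon_0}\ln\frac{2(H+2T)}\beta .
$$
For a separating vector $g$, write $\bar g=B^\top g/\|B^\top g\|$.

> **Algorithm 2: Continual solver**
>
> Start AboveThreshold with threshold $N+\Gamma$. At each time $t$, repeat the following until a point is released.
>
> 1. If $T$ steps have been performed, release a fixed public point of $\mathcal K$.
> 2. Otherwise, if $x\notin\mathcal K$, obtain $g$ from the oracle of $\mathcal K$ and call $\mathrm{Step}(\bar g,\bar g\bar g^\top)$.
> 3. Otherwise, let $V=\{i:x\notin C_{i,t}\}$ and submit $|V|$ to AboveThreshold. If the answer is "below", release $x$. If it is "above", obtain $g_i$ for each $i\in V$, call
> $$\mathrm{Step}\Big(\frac{\sum_{i\in V}\bar g_i}{\max(|V|,N)},\ \frac{\sum_{i\in V}\bar g_i\bar g_i^\top}{\max(|V|,N)}\Big),$$
> and restart AboveThreshold.

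**Theorem 5** (Main theorem). *Algorithm 2 is $\zeta$-zCDP. It makes at most $H+T$ iterations, each using one oracle call per set and $O(md^2+d^3)$ arithmetic operations, where $m$ is the number of people. Under (F), with probability at least $1-\beta$, every time $t$ satisfies*
$$
\#\{i:x_t\notin C_{i,t}\}\le N+2\Gamma=O\Big(d\sqrt{L/\zeta}\,\big(\sqrt d+\log(dLH/\beta)\big)\Big).
$$

*Proof.* Every iteration either performs a step or releases a point, which gives the running time.

For privacy, suppose we publish all answers of AboveThreshold and all pairs $(\hat v,\hat M)$. These determine the state and the outputs. Given the published history, deleting a person changes $|V|$ by at most one and leaves everyone else's $\bar g_i$ unchanged. At most $T$ runs of AboveThreshold receive queries, at total cost $T\epsilon_0^2/2=\zeta/2$.

Each pair $(\bar g_i,\bar g_i\bar g_i^\top)$ has Euclidean norm $\sqrt2$ as a vector in $\mathbb R^{d+d^2}$. So the argument of Step in line 3 has sensitivity at most $2\sqrt2/N$. These steps cost at most $4T/(N\nu)^2\le\zeta/2$ in total. Line 2 uses no private data. Lemma 2 now gives $\zeta$-zCDP.

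For accuracy, at most $H+2T$ Laplace variables are used. With probability $1-\beta/2$, each is at most $\ln(2(H+2T)/\beta)$ times its scale in absolute value. On this event, "below" implies $|V|\le N+2\Gamma$, and "above" implies $|V|\ge N$.

The latter makes every step valid, because $\bar g\cdot B^{-1}(z-x)$ is a positive multiple of $g\cdot(z-x)$. By Theorem 4, except with further probability $\beta/2$, fewer than $T$ steps occur. Every release then follows an answer of "below". ∎

### 3.3 Linear Programs and Fractional Set Cover

In an *LP stream*, a batch of constraints $a\cdot x\le b$ arrives at each time, and each constraint is owned by some person. The stream is *feasible* if some $x^*\in\mathcal K$ satisfies all of its constraints. A person is *$\alpha$-violated* at time $t$ if one of her constraints so far has $a\cdot x_t>b+\alpha$.

We take $E$ with $\operatorname{vol}(E)\le(2d)^{2d}\operatorname{vol}(\mathcal K)$. Such an ellipsoid can be found in polynomial time from the separation oracle of $\mathcal K$ and bounds on its inner and outer radii [GLS88, Section 4.6]. If $\mathcal K$ is not full-dimensional, we work in its affine hull. As in [HRRU14], a target value for the objective is folded into $\mathcal K$.

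**Corollary 6.** *Consider a fixed feasible LP stream with $|a\cdot x-b|\le\rho$ on $\mathcal K$ for every constraint, and let $0<\alpha\le\rho$. Then the bound of Theorem 5, with $L=\ln(4d^2\rho/\alpha)$, holds for the number of $\alpha$-violated people.*

*Proof.* Let $C_{i,t}$ be the set of points satisfying person $i$'s constraints so far to within $\alpha$. The set $P=(1-\alpha/\rho)x^*+(\alpha/\rho)\mathcal K$ lies in $\mathcal K$ and in all these sets. Its volume is $(\alpha/\rho)^d\operatorname{vol}(\mathcal K)$, so (F) holds. ∎

For fractional set cover with a public budget $\mathrm{OPT}$ that suffices to cover everyone, take $\mathcal K=\{x\ge0:c\cdot x\le\mathrm{OPT}\}$ and $\rho=\mathrm{OPT}/c_{\min}$. At every time, the released cover gives weight at least $1-\alpha$ to all but
$$
\tilde O\Big(\frac{d^{3/2}}{\epsilon}\sqrt{\log\frac{\mathrm{OPT}}{c_{\min}\alpha}}\Big)
$$
of the people who have arrived. The bound in [HRRU14] for a single release is $\tilde O(\mathrm{OPT}^2/(c_{\min}^2\alpha^2\epsilon))$.

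## 4 Lower Bounds

Throughout this section $d$ is sufficiently large, $\mathcal K=[-1,1]^d$ and $H=d^3$. The notation is independent of Section 3.

A constraint is *normalized* if $\|a\|_1\le1$ and $|b|\le2$, so its width is at most 3. A solver is *$(\alpha,s)$-accurate*, for an integer $s$, if on every fixed feasible stream of normalized constraints, with probability at least $9/10$, no time has more than $s$ $\alpha$-violated people. If one of our random constructions produces a constraint that is not normalized, that constraint is withheld.

We begin with the impossibility result needed for approximate privacy. It says that even a crude estimate of an inverse covariance requires many people.

Let $\Lambda\ge1$, and take integers $q\ge4\Lambda+1$ and $B\ge8q$. Split $k=Bq$ coordinates into groups $1,\dots,q$ of size $B$, and write $[p]$ for the group of coordinate $p$. Let $F$ be a random $k\times k$ matrix with ones on the diagonal and independent entries
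$$
F_{pp'}\sim N\big(0,k^{6([p]-[p'])}\big)\qquad\text{for }[p]>[p'] .
$$
All other entries are zero. Draw $R$ independent copies $F^{(r)}$. For $i\le n$, person $i$ holds the vectors $g_i^{(r)}=F^{(r)}z_i^{(r)}$ for $r\le R$, where the $z_i^{(r)}$ are independent standard Gaussians.

**Theorem 7.** *Let a mechanism be $(\epsilon,\delta)$-private under replacement of one person, with $\epsilon\le2$ and $\delta\le\epsilon^2/(k^2R)$. Suppose it outputs positive semidefinite matrices $Q^{(1)},\dots,Q^{(R)}$. Let $\lambda_0>0$ and $\lambda_1=e^\Lambda\lambda_0$. Suppose that for each $r$, with probability at least $1/2$, all eigenvalues of $F^{(r)\top}Q^{(r)}F^{(r)}$ lie in $[3\lambda_0,\lambda_1/3]$. Then*
$$
n\ge\frac{B^2\sqrt R}{144\,\epsilon\sqrt k}.
$$

*Proof.* Fix $r$ and drop it from the notation. Define
$$
W=F^\top QF,\qquad P_\lambda=W(W+\lambda I)^{-1},\qquad V=\int_{\lambda_0}^{\lambda_1}P_\lambda\,\frac{d\lambda}\lambda .
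$$
Then $0\preceq V\preceq\Lambda I$. Let $S$ be the set of pairs $(p,p')$ with $[p]=[p']+1$. For such a pair, let $\partial_{pp'}$ be the derivative at $t=0$ along $F\mapsto F(I+te_pe_{p'}^\top)$, with $Q$ and the data held fixed.

*Step 1: accuracy makes a divergence large.* Write $P=P_\lambda=I-\lambda(W+\lambda I)^{-1}$. Differentiating gives
$$
\partial_{pp'}P=(I-P)e_{p'}e_p^\top P+Pe_pe_{p'}^\top(I-P),
$$
whose $(p,p')$ entry is $P_{pp}(1-P_{p'p'})-P_{pp'}^2$. Let $\pi_j\in[0,1]$ be the average diagonal entry of $P$ in group $j$. Since $\|P\|_F^2\le k$,
$$
\sum_S\partial_{pp'}P_{pp'}\ge B^2\sum_{j<q}\pi_{j+1}(1-\pi_j)-k .\tag{2}
$$
The sum on the right is always nonnegative. Also,
$$
2\pi_{j+1}(1-\pi_j)=\big[\pi_{j+1}(1-\pi_j)+(1-\pi_{j+1})\pi_j\big]+(\pi_{j+1}-\pi_j).
$$
The bracket is a convex combination of $1-\pi_j$ and $\pi_j$, so it is at least $\pi_j(1-\pi_j)$. By concavity and $(P^2)_{pp}\ge P_{pp}^2$, this is at least the average diagonal entry of $P-P^2$ in group $j$. The remaining terms telescope to at least $-1$.

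When the eigenvalue condition holds,
$$
\int_{\lambda_0}^{\lambda_1}(P_\lambda-P_\lambda^2)\frac{d\lambda}\lambda=P_{\lambda_0}-P_{\lambda_1}\succeq\tfrac12I .
$$
In that case the sum on the right of (2) integrates to at least $(q-1)/4-\Lambda/2\ge\Lambda/2$. Therefore
$$
\mathbb E\sum_S\partial_{pp'}V_{pp'}\ge B^2\Lambda/4-k\Lambda\ge B^2\Lambda/8 .\tag{3}
$$

*Step 2: integration by parts.* The flow defining $\partial_{pp'}$ adds a multiple of column $p$ to column $p'$. It preserves Lebesgue measure on the random entries of $F$. Given the data, the law of $Q$ does not depend on $F$.

Since $\det F=1$, the derivative of the log-likelihood of $g_i$ is $z_{ip}z_{ip'}$. The derivative of the log-density of $F$ is
$$
\psi_{pp'}=-\sum_{a:[a]\ge[p]}\frac{F_{ap'}F_{ap}}{\operatorname{Var}F_{ap'}},
$$
and $\mathbb E\psi_{pp'}^2\le k\cdot k^{-6}$. Both $V$ and its derivatives are bounded, so we may integrate by parts:
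$$
\mathbb E\,\partial_{pp'}V_{pp'}=-\mathbb E\,V_{pp'}\Big(\psi_{pp'}+\sum_iz_{ip}z_{ip'}\Big).
$$
Summed over $S$, the terms with $\psi$ contribute at most $k^2\Lambda k^{-5/2}\le\Lambda$. Define
$$
X_i=-\sum_r\sum_SV^{(r)}_{pp'}z^{(r)}_{ip}z^{(r)}_{ip'} .
$$
By (3),
$$
\sum_i\mathbb EX_i\ge R\Lambda B^2/16.\tag{4}
$$

*Step 3: privacy makes each term small.* Define $Y_i$ like $X_i$, but run the mechanism with person $i$ replaced by a fresh sample. The matrices $V^{(r)}$ are then independent of the $z_i^{(r)}$. The products $z^{(r)}_{ip}z^{(r)}_{ip'}$ are centered and orthonormal, so $\mathbb EY_i=0$ and $\mathbb EY_i^2\le R\Lambda^2k$.

Both $|X_i|$ and $|Y_i|$ are at most $\Lambda\sqrt k\sum_r\|z_i^{(r)}\|^2$. Their second moments are thus at most $m_2=3\Lambda^2k^3R^2$. By privacy and Markov's inequality, for $t>0$,
$$
\Pr[X_i>t]\le e^\epsilon\Pr[Y_i>t]+\min(\delta,m_2/t^2).
$$
The same holds with $(X_i,Y_i)$ replaced by $(-Y_i,-X_i)$. Integrating both inequalities over $t$ gives
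$$
\mathbb EX_i\le\sinh(\epsilon)\,\mathbb E|Y_i|+4\sqrt{\delta m_2}\le9\epsilon\Lambda\sqrt{Rk}.
$$
Comparing with (4) proves the theorem. ∎

### 4.1 Forcing the Solver to Move

Both lower bounds use the following gadget. Let $k\le d/7$ be large, and put $\ell=6k$ and $\tau=k^{-3}$. The variables are $(y,u)\in\mathbb R^k\times\mathbb R^\ell$, and any remaining coordinates are ignored. Draw $u^*$ uniformly from $\{\pm1/2\}^\ell$.

- At time $0$, submit $|u_j|\le1$ for every $j$.
- At time $j=1,\dots,\ell$, submit $|u_j-u^*_j|\le\tau$.

Each linear inequality is submitted by $s+1$ new people, so an accurate solver must respect it. Further constraints that are independent of $u^*$ may be submitted at or before time 0.

Let $(y^j,u^j)$ be the output at time $j$. Let $Y$ and $U$ be the matrices whose $j$th columns are $y^j-y^{j-1}$ and $u^j-u^{j-1}$. Write $U_J$ for the columns in a set $J$. Call time $j$ *surprising* if $u_j^*\,u_j^{j-1}\le0$.

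**Lemma 8.** *With probability at least $1-e^{-k/3}$, at least $2k$ times are surprising. Suppose the outputs satisfy the gadget's constraints to within $\tau$. Then for every $r\le k$ and every set $J$ of $2r$ surprising times, $\sigma_r(U_J)\ge1/(256k)$.*

*Proof.* The sign of $u_j^*$ is independent of everything before time $j$. So each time is surprising with conditional probability at least $1/2$, and Hoeffding's inequality gives the first claim.

For the second, consider the submatrix of $U$ with rows and columns in $J$. In absolute value, its entries are at most $4$, its diagonal entries are at least $1/2-2\tau\ge1/4$, and its entries above the diagonal are at most $4\tau$.

Its lower triangular part therefore has determinant at least $16^{-r}$ in absolute value and norm at most $8r$. The product of the $r$ smallest singular values of that part is at least $(128r)^{-r}$, so its $r$th singular value is at least $1/(128r)$. Restoring the entries above the diagonal changes this by at most $8r\tau\le1/(256k)$. Adding the other rows cannot decrease it. ∎

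### 4.2 Concentrated Privacy

**Theorem 9.** *Let $\zeta\le1$ and $\alpha\le d^{-10}$. Every $\zeta$-zCDP, $(\alpha,s)$-accurate continual solver has*
$$
s=\Omega\big(d^{3/2}\sqrt{\ln(1/\alpha)/\zeta}\big),
$$
*even if each person owns one constraint.*

*Proof.* Let $k$ be the largest even integer at most $d/7$, and let $n=\lfloor1000s/k\rfloor+1$. Draw independent $\theta_1,\dots,\theta_k\sim N(0,\ell^{-4}I_\ell)$. Run the gadget, and at time 0 also submit
$$
\pm\tfrac12(y_i-\theta_i\cdot u)\le0\qquad\text{for each }i\le k,
$$
with each inequality submitted by $n$ people. With probability $1-o(1)$, every $\|\theta_i\|_1\le1$, and the stream is normalized and feasible. So with probability at least $0.8$, the solver succeeds and there are $2k$ surprising times. Suppose this happens.

Say that row $i$ is *missed* at time $j$ if $|y_i^j-\theta_i\cdot u^j|>2\alpha$. At most $s/n\le k/1000$ rows are missed at any one time. Hence at least $98\%$ of the rows are missed at most $k/2$ times. A miss affects at most two columns of $Y$ and $U$. By Lemma 8, each such row satisfies the following event:

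> $\mathcal E_i$: there is a set $J$ of $k$ times with $\sigma_{k/2}(U_J)\ge1/(256k)$ and $|Y_{ij}-(U^\top\theta_i)_j|\le4\alpha$ for all $j\in J$.

By averaging, some fixed $i$ has $\Pr[\mathcal E_i]\ge1/2$.

Now delete the $2n$ people who own row $i$. The outputs become independent of $\theta_i$. Fix the outputs and $J$. The condition in $\mathcal E_i$ confines the component of $\theta_i$ along each of the top $k/2$ left singular vectors of $U_J$ to an interval of length $2048\alpha k^{3/2}$. These components are independent, with densities at most $\ell^2$. In this experiment,
$$
\Pr[\mathcal E_i]\le2^\ell\big(2048\,\alpha k^{3/2}\ell^2\big)^{k/2}\le\alpha^{k/4}.
$$
Apply Lemma 2(e) for each value of $(\theta,u^*)$, and then the data processing inequality to the indicator of $\mathcal E_i$. This gives
$$
4\zeta n^2\ge\frac k8\ln\frac1\alpha-\ln2 .
$$
In particular $n\ge2$. The theorem follows from $s\ge(n-1)k/1000$. ∎

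### 4.3 Approximate Privacy

Under $(\epsilon,\delta)$-privacy, a constraint held by many people can simply be published, so the last proof does not apply. We instead give everyone a different constraint and recover their covariance from the solver's errors.

**Theorem 10.** *There is a constant $C$ such that the following holds. Let $1/d\le\epsilon\le1$, $\delta\le d^{-6}$ and $C\ln^2d\le\ln(1/\alpha)\le d^2$. Every $(\epsilon,\delta)$-private, $(\alpha,s)$-accurate continual solver has*
$$
s=\Omega\Big(\frac{d^{3/2}\sqrt{\ln(1/\alpha)}}{\epsilon\ln^3d}\Big).
$$
*This holds even if each person owns at most $R=\lfloor\ln(1/\alpha)/(C\ln^2d)\rfloor$ constraints.*

*Proof.* Set
$$
\Lambda=16\ln d,\quad q=\lceil4\Lambda\rceil+1,\quad B=\Big\lfloor\frac d{7q}\Big\rfloor,\quad k=Bq,\quad n=\Big\lfloor\frac{B^2\sqrt R}{300\,\epsilon\sqrt k}\Big\rfloor .
$$
Then $n$ has the order claimed in the theorem, $n\le d^4$, and $n/d\to\infty$. Suppose that $s<n/10$. We build a mechanism that contradicts Theorem 7.

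*One stage.* Given $g_i=Fz_i$ for $i\le n$, let $\omega=k^{4q}$. Draw $\Theta\in\mathbb R^{k\times\ell}$ with independent $N(0,\omega^2)$ entries, and draw independent $\xi_i\sim N(0,I_\ell)$. Run the gadget, and at time 0 let person $i$ submit
$$
g_i\cdot y-h_i\cdot u\le d,\qquad h_i=\Theta^\top g_i+\xi_i .\tag{5}
$$
The left side of (5) equals
$$
z_i\cdot F^\top(y-\Theta u)-\xi_i\cdot u.\tag{6}
$$
Except with probability $e^{-\Omega(d)}$, the *planted point* $(\Theta u^*,u^*)$ has entries at most $\omega d$ in absolute value and satisfies every constraint of the stage with slack at least $\tau$.

We can write $F=D(I+G)D^{-1}$, where $D$ is diagonal with $D_{pp}=k^{3[p]}$, the nonzero entries of $G$ are standard Gaussians, and $G^q=0$. With probability $1-o(1)$ we have $\|G\|\le k-1$, and hence $\|F\|,\|F^{-1}\|\le\omega$. It follows that, with probability $1-o(1)$, every $\|(g_i,h_i)\|_1\le\mu$, where $\mu=\omega^2d^3$.

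Use the coordinates $x=(y,u)/\mu$, and divide all constraints by $\mu^2$. Slack $\tau$ becomes $\gamma=\tau/\mu^2$. Choose $C$ so that $\ln(1/\gamma)\le C\ln^2d$. If $x^\circ$ is the planted point in these coordinates, the cube $x^\circ+\gamma\mathcal K$ lies in $\mathcal K$ and satisfies every normalized constraint of the stage.

*Nesting the stages.* Run $R$ stages in sequence. Stage $r$ uses the data $g_i^{(r)}$ and fresh $\Theta,\xi,u^*$. Before each new stage, translate and rescale the coordinates so that the cube $x^\circ+\gamma\mathcal K$ of the previous stage becomes $[-1,1]^d$.

The stream has at most $d^3$ time steps, and its constraints are normalized in the original coordinates. It is feasible with probability $1-o(1)$. Since $\alpha\le\gamma^R$, slack $\alpha$ corresponds to slack at most $\tau$ in the $(y,u)$ coordinates of every stage.

Our mechanism runs the solver on this stream. For each stage it outputs
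$$
Q=ZZ^\top,\qquad Z=Y-\Theta U .
$$
The variables $\Theta,\xi,u^*$ and the planted points are independent of the data, and $g_i^{(r)}$ affects only person $i$'s constraint. So the mechanism is $(2\epsilon,4\delta)$-private under replacement. We now fix a stage and bound the singular values of $F^\top Z$.

*The singular values are not too large.* The vectors $(z_i,-\xi_i)$ are standard Gaussians, and $\Pr[N(0,1)>1]>0.15$. Apply the Vapnik–Chervonenkis uniform convergence theorem to halfspaces. With probability $1-o(1)$, every unit vector has inner product greater than $1$ with at least $n/10$ of these vectors.

A successful solver violates fewer than $n/10$ of the constraints (5) by more than $\tau$. By (6), each of its outputs in the stage has $\|F^\top(y^j-\Theta u^j)\|\le2d$. Hence $\|F^\top Z\|^2\le16d^3$.

*The singular values are not too small.* Condition on $F$, $u^*$, all $g_i$ and $h_i$, the earlier stages, and the outputs through the end of this stage. So far the stream depends on $\Theta$ only through the $h_i$. The columns of $\Theta$ are therefore conditionally independent Gaussians with covariance $(\sum_ig_ig_i^\top+\omega^{-2}I)^{-1}$. The columns of $F^\top\Theta$ have conditional covariance
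$$
A=\Big(\sum_iz_iz_i^\top+\omega^{-2}F^{-1}F^{-\top}\Big)^{-1}.
$$
With probability $1-o(1)$ we have $\sum_i\|z_i\|^2\le2nk$ and $\|F^{-1}\|\le\omega$, so $A\succeq d^{-5}I$.

The matrices $Y$ and $U$ are fixed by the conditioning. Suppose $\sigma_k(U)\ge1/(256k)$. From the singular value decomposition, choose $\ell\times k$ matrices $O,O'$ with orthonormal columns such that $UO=O'D'$, where $D'$ is diagonal with entries at least $1/(256k)$. Then
$$
F^\top ZO=A^{1/2}(M+G')D',
$$
where $M$ is fixed and $G'$ is a $k\times k$ standard Gaussian matrix.

If $\sigma_k(M+G')\le t$, then some row of $M+G'$ is within $t\sqrt k$ of the span of the others. This has probability at most $k^{3/2}t$. Take $t=k^{-2}$. Except with conditional probability $k^{-1/2}$,
$$
\sigma_k(F^\top Z)\ge\frac{d^{-5/2}}{256k^3}\ge d^{-11/2}.
$$

*Conclusion.* The solver succeeds with probability at least $9/10-o(1)$. By Lemma 8, it then has $\sigma_k(U)\ge1/(256k)$, except with probability $o(1)$. So for each stage, with probability at least $1/2$, the eigenvalues of $F^\top QF$ lie in $[d^{-11},16d^3]$.

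Apply Theorem 7 with $\lambda_0=d^{-12}$, $\lambda_1=d^4$ and privacy parameters $(2\epsilon,4\delta)$. Its hypothesis holds because $\delta\le d^{-6}\le\epsilon^2/(k^2R)$. It gives $n\ge B^2\sqrt R/(288\epsilon\sqrt k)$, contradicting the choice of $n$. Hence $s\ge n/10$. ∎

## 5 Discussion

For a single release, the exponential mechanism shows that a linear dependence on $d$ is possible. For continual release the correct dependence is $d^{3/2}$, and a polynomial time solver attains it.

Two gaps remain under approximate privacy. Our upper and lower bounds differ by a factor $O(\log^3d\,\sqrt{\log(1/\delta)})$. Also, the factor $\sqrt{\log(1/\alpha)}$ in Theorem 10 uses several constraints per person, and we do not know whether it is needed with only one. It would also be interesting to find the optimal continual bound when $d$ is much larger than $\rho/\alpha$.
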